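# Beyond Equiparameterization: A Joint Law in Features, Samples and Evaluations for a Solvable Scaling Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the scaling model of Maloney, Roberts and Sully, regression with $N$ features and $T$ samples is most efficient at *equiparameterization*, $N\sim T$. This gives a test loss of order $C^{-\alpha/2}$, where $C=NT$ is the number of feature values computed. We determine how far this can be improved by a learner that chooses adaptively which $C$ values to compute. The setting has Gaussian data with a known power-law spectrum, a large latent space, a noiseless Gaussian teacher and known linear features. Only evaluations of features and labels are charged. The answer is controlled by one new scale,
$$p=\min\{T/\sqrt C,\ \log(N/\sqrt C),\ \sqrt C\}.$$
As $p\to\infty$, the least loss over all dictionaries of features and all learners is asymptotic to an explicit constant times $(C\log p)^{-\alpha/2}$. The Gaussian random features of the original model attain the same order. Thus *(i)* equiparameterization can be beaten by an unbounded factor, *(ii)* this requires a surplus of both features and samples, and *(iii)* the surplus of samples enters through one logarithm and the surplus of features through two, which breaks the duality between them.

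## 1 Introduction

The test loss of a large language model falls as a power law in its size, its data and its compute [1]. Empirically, a fixed budget is best spent by growing the model and the data in proportion [2]. Maloney, Roberts and Sully (MRS) gave a solvable model of this behavior [3]. Their data has covariance eigenvalues $I^{-1-\alpha}$, and their regularized regression with $N$ random features and $T$ samples has a loss well described by $(1/N+1/T)^\alpha$. At a fixed cost $C=NT$, this is smallest at $N=T$.

That optimization compares rectangles: every feature is evaluated on every sample. Many training methods are not of this kind. Data selection looks briefly at many samples and closely at a few. Progressive training uses fewer features early on, and sparse models activate only some features on each input. This suggests three questions:

- Can any pattern of evaluations beat the square by more than a constant factor?
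- If so, what is the best possible loss?
- Do features and samples remain interchangeable, as they are in [3]?

We answer them by letting the learner read any $C$ entries of the table of features and labels, adaptively, and process them arbitrarily. We assume noiseless labels and a latent dimension $M\ge 10C$. The learner knows the data covariance and the feature weights. Define
$$p\equiv\min\Big\{\frac{T}{\sqrt C},\ \log\frac{N}{\sqrt C},\ \sqrt C\Big\}. \tag{1}$$
Our main result is that the least loss over all learners and all dictionaries of $N$ linear features satisfies
$$\mathcal L^\star(N,T,C)=(1+o(1))\,\frac{1+\alpha}{\alpha}\left[\frac{(1+\alpha)^2}{4\alpha\,C\log p}\right]^{\alpha/2}\qquad (p\to\infty). \tag{2}$$
The optimum is attained by a simple method: stochastic gradient descent on a growing model, using the hardest sample of each batch. For the Gaussian features of [3], we determine the optimal loss up to constant factors for all $N$, $T$ and $C$.

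Earlier theory for this model has focused on specified learners. Ridge regression was solved at general regularization in [4,5]. Compute-optimal laws have been derived for gradient methods [6,7], momentum [8], tuned schedules [9] and signSGD [10]. These works charge for every feature on every sample, and they do not bound what other learners can do. The closest cost model is regression with limited attribute observation [11,12], where bounds are proved for worst-case distributions and up to constants. Ref. [13] studies noisy regression from linear queries of the samples. Data pruning was proposed as a way past power laws in [14], with the size of the retained set as the resource. Here the learner must also pay to find the samples worth retaining. We know of no earlier sharp constant for this problem, nor of an earlier appearance of the scale (1).

The paper is organized as follows. In §2 we define the model and compute the value of a hard sample. In §3 we construct learners for designed features (§3.1) and random features (§3.2), prove the lower bound (§3.3), and assemble the theorems (§3.4). In §4 we interpret them, and in §5 we list open problems. Three technical estimates are proved in Appendix A.

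## 2 Prerequisites for a Budgeted Scaling Law

### 2.1 Data, Features and Budget

Fix $\alpha>0$, and set $\beta\equiv1+\alpha$, $\lambda_I\equiv I^{-\beta}$ and $\Lambda\equiv\mathrm{diag}(\lambda_1,\dots,\lambda_M)$. Throughout, $10C\le M<\infty$. After whitening the data, the model of [3] reads
$$\theta\sim\mathcal N(0,\Lambda),\qquad z_a\sim\mathcal N(0,I_M),\qquad y_a=\theta\cdot z_a,\qquad \varphi_{j;a}=\psi_j\cdot z_a,$$
for $a\le T$ and $j\le N$. The teacher $\theta$, the samples $z_a$ and the **dictionary** $(\psi_j)$ are independent. The random features of [3] are independent draws $\psi_j\sim\mathcal N(0,\Lambda)$.

A **learner** knows $\Lambda$ and the dictionary, and may be randomized. It reads at most $C$ of the numbers $\varphi_{j;a}$ and $y_a$, choosing each in light of the earlier ones. It then outputs a vector $\hat\theta$ in the span of the dictionary. Its loss is $\mathbb E|\hat\theta-\theta|^2$, which is the test loss of [3] up to a fixed normalization.

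We write $\mathcal L^{\rm rand}(N,T,C)$ for the infimum of the loss with random features. We write $\mathcal L^\star(N,T,C)\le \mathcal L^{\rm rand}(N,T,C)$ for the infimum over dictionaries as well. For $\mathcal L^\star$ we also allow $N=\infty$, meaning that any $\psi\in\mathbb R^M$ can be requested at any time.

For large $p$, define
$$s\equiv2\log p,\qquad n^2\equiv\frac{2\alpha\,Cs}{\beta^2}. \tag{3}$$
Then (2) says that $\mathcal L^\star=(1+o(1))(\beta/\alpha)\,n^{-\alpha}$. All limits are $p\to\infty$, which forces $C\to\infty$. The letter $K$ denotes constants that depend only on $\alpha$ and may change from line to line. We write $P_\nu$ for the projection onto the first $\nu$ coordinates, and we use $\sum_{I>\nu}\lambda_I\le\nu^{-\alpha}/\alpha$ freely.

### 2.2 The Value of a Hard Sample

Suppose a predictor has error vector $\delta$. Draw $b$ fresh samples and keep the one whose residual $r=\delta\cdot z$ is largest in absolute value. Then $R\equiv r^2/|\delta|^2$ is the maximum of $b$ independent $\chi^2_1$ variables. For large $b$, the standard Gaussian extreme-value estimates give $\bar R\equiv\mathbb ER=(2+o(1))\log b$ and $\mathbb ER^2\le2\bar R^2$.

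The selection does not affect the component $g$ of $z$ orthogonal to $\delta$, and $rz=R\delta+rg$. Hence, for any fixed matrix $S$,
$$\mathbb E\,\frac{rz}{\bar R}=\delta,\qquad \mathbb E\Big|\frac{r\,S^{\!\top}z}{\bar R}\Big|^2\le2|S^{\!\top}\delta|^2+\frac{\|S\|_F^2\,|\delta|^2}{\bar R}. \tag{4}$$
So selection divides the main part of the gradient noise by about $2\log b$. It saves evaluations only if a residual costs much less than a gradient. Surplus features make this possible, because a large dictionary contains a sparse approximation of the current predictor.

## 3 Solving the Budgeted Model

### 3.1 Designed Features

**The dictionary.** Consider any $v$ supported on the coordinates $I\le n$ with $v^\top\Lambda^{-1}v\le2n$. At most $2n/p$ of its coordinates have $v_I^2>p\lambda_I$, and we leave these unchanged. We round each of the others randomly, without bias, to an adjacent multiple of $(pn^\beta)^{-1/2}$. The result $\tilde v$ satisfies
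$$\mathbb E\tilde v=v,\qquad|\tilde v-v|^2\le n^{-\alpha}/p. \tag{5}$$

In units of the grid, a rounded coordinate is an integer of size at most $p(n/I)^{\beta/2}+1$. It therefore has $O(s+\log(n/I))$ binary digits, which we take in $\{-1,0,1\}$ to carry the sign. There are $O(ns)$ digit positions in total. Split them into $O(ns/p)$ blocks of at most $p/2$ positions.

The dictionary consists of the coordinate vectors with $I\le n$, together with the vector represented by each possible digit pattern of each block. Its size is $O(ns\,3^{p/2})$, which is below $\sqrt C e^p\le N$ for large $p$. Every $\tilde v$ is a combination of $O(ns/p)$ of its elements.

**The learner.** Fix $\varepsilon\in(0,1)$ and take $b=\lfloor p/s^2\rfloor$, so that $\bar R=(1+o(1))s$. Set
$$d=\alpha\bar R/\beta^2,\qquad\nu_j=\lceil dj\rceil,\qquad J=\big\lfloor(1-\varepsilon)\sqrt{2C/d}\,\big\rfloor .$$
Then $dJ=(1-\varepsilon+o(1))n$. Start from $v_0=0$, and at each step $j\le J$ do the following.

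1. Round $v_{j-1}$ to $\tilde v$.
2. Among $b$ fresh samples, keep the one with the largest $|r|$, where $r=y-\tilde v\cdot z$.
3. Read its first $\nu_j$ coordinates, and form $v_{j-1}+(\beta/j)\,rP_{\nu_j}z/\bar R$.
4. Let $v_j$ be the Euclidean projection of this vector onto $\{v=P_{\nu_j}v:\ v^\top\Lambda^{-1}v\le2n\}$.

Selection costs $O(Jb\,ns/p)=O(C/s)$ entries, including labels. The gradients cost $\sum_j\nu_j\le(1-\varepsilon)^2C+o(C)$. The number of samples used is $bJ\le p\sqrt C\le T$. So the learner is admissible for large $p$.

**The loss.** The event $\sum_{I\le n}\theta_I^2/\lambda_I\le2n$ fails with probability $e^{-\Omega(n)}$. Since $|v_J|^2\le2n$, its failure contributes $o(n^{-\alpha})$ to the loss. On this event, step 4 cannot increase the error.

Let $L_j$ be the expectation of $|\theta-v_j|^2$ restricted to this event. Put $\delta=\theta-v_{j-1}$. By (4) and (5), the expected squared error after step 3 is at most
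$$|\delta|^2-\frac{2\beta}{j}|P_{\nu_j}\delta|^2+\frac{\beta^2}{j^2}\Big(2+\frac{\nu_j}{\bar R}\Big)\Big(|\delta|^2+\frac{n^{-\alpha}}p\Big).$$
Here $|P_{\nu_j}\delta|^2=|\delta|^2-\sum_{I>\nu_j}\theta_I^2$. Consequently
$$L_j\le\Big(1-\frac{2+\alpha}j+\frac{3\beta^2}{j^2}\Big)L_{j-1}+(1+o(1))\frac{2\beta}{\alpha j}(dj)^{-\alpha}.$$
The multipliers are positive. Their product over $i<j\le J$ is $(i/J)^{2+\alpha}e^{O(1/i)}$. Summing the recursion gives
$$L_J\le KJ^{-2-\alpha}+(1+o(1))\frac\beta\alpha(dJ)^{-\alpha}.$$
The first term is negligible because $d=O(\log C)$. Letting $\varepsilon\to0$, we obtain
$$\mathcal L^\star\le(1+o(1))\,\frac\beta\alpha\,n^{-\alpha}. \tag{6}$$

### 3.2 Random Features

Random features can imitate both parts of this dictionary at the price of a constant. Each construction below uses fresh features.

**Imitating coordinates.** Take $k\ge\nu+2$ features, and write them as the columns of $\Psi=\Lambda^{1/2}\binom{G}{G'}$, where $G$ has $\nu$ rows. Split $\Lambda$ accordingly into $\Lambda_\le$ and $\Lambda_>$. Reading these features on a sample determines $S^{\!\top}z$, where
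$$S\equiv\Psi G^+\Lambda_\le^{-1/2}=\binom{I_\nu}{F},\qquad F=\Lambda_>^{1/2}G'G^+\Lambda_\le^{-1/2}.$$
Put $\eta=\nu/(k-\nu-1)$. The inverse Wishart identity $\mathbb E(GG^\top)^{-1}=I_\nu/(k-\nu-1)$ gives, for fixed $x$,
$$\mathbb E|F^\top x|^2\le\eta|x|^2,\qquad\mathbb E\|F\|_F^2\le\eta\nu/\alpha,\qquad\mathbb E\|F\Lambda_\le^{1/2}\|_F^2=\eta\,\mathrm{tr}\,\Lambda_>. \tag{7}$$
Let $W$ be the span of the $k$ features. Approximate $x\sim\mathcal N(0,\Lambda)$ by $Sx_\le\in W$, and use the last identity with $\nu=\lfloor k/2\rfloor-1$. This shows that
$$\mathbb E\,\mathrm{tr}\,\Lambda(I-P_W)\le Kk^{-\alpha}. \tag{8}$$
For $k<4$, the bound (8) is trivial.

**Imitating the predictor.** Suppose $v'\equiv\Lambda^{-1/2}v$ has $0<|v'|^2\le2\nu$, and let $k'=\lceil\nu p^{-1/\beta}\rceil$. From each of $k'$ groups of $\lfloor e^{p/2}\rfloor$ features, choose the $\psi$ that maximizes $(\Lambda^{-1/2}\psi)\cdot v'/|v'|$. This maximum has mean $\mu\asymp\sqrt p$ and variance at most one. The orthogonal components are unaffected.

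Let $v_1$ be the sum of the chosen features times $|v'|/(k'\mu)$. It has mean $v$ and covariance at most $2\nu\Lambda/(k'\mu^2)$. Let $W$ be the span of $k'$ further features, and set $\tilde v=v_1-P_W(v_1-v)$. Then $\tilde v$ uses $2k'$ features, and (8) gives
$$\mathbb E|\tilde v-v|^2\le\frac{K\nu}{p\,k'^{\,\beta}}\le K\nu^{-\alpha}. \tag{9}$$
For $v=0$ we take $\tilde v=0$.

**The learner.** Take $b=\lfloor p^{1/\beta}\rfloor$, so that $\bar R\asymp s$. Start from $v=0$, and run rounds $\nu=1,2,4,\dots$ up to $cn$, for a small constant $c$. In each round, build $\tilde v$ and $S$, and select $\ell$ samples, each the hardest of $b$ for $\tilde v$. Form
$$P_\nu\tilde v+\frac1{\ell\bar R}\sum_{\rm selected} r\,S^{\!\top}z .$$
The new $v$ is its projection onto $\{v=P_\nu v:\ v^\top\Lambda^{-1}v\le2\nu\}$.

Put $\tilde\delta=\theta-\tilde v$. Before projection, the new vector has conditional mean $P_\nu\theta+F^\top\tilde\delta_>$. Since $F$ is independent of $\tilde\delta$, (4) and (7) bound its mean squared distance from $P_\nu\theta$, for $\eta\le1$, by
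$$\Big(\eta+\frac{K(1+\nu/s)}\ell\Big)\,\mathbb E|\tilde\delta|^2 .$$
Choose $k=O(\nu)$ and $\ell=O(1+\nu/s)$ so that the prefactor is at most $2^{-\alpha-2}$.

The event that $P_\nu\theta$ lies outside the ellipsoid has probability $e^{-\Omega(\nu)}$ and contributes $O(\nu^{-\alpha})$ to the loss. With (9), the loss after round $\nu$ therefore obeys $L_\nu\le2^{-\alpha-1}L_{\nu/2}+K\nu^{-\alpha}$. By induction, $L_\nu\le K\nu^{-\alpha}$.

The cost is $\sum_\nu O\big((1+\nu/s)(\nu+b)\big)\le Kc^2C+o(C)$, which is at most $C$ for small $c$. The learner uses $O(bn/s)$ samples and $O(ne^{p/2})$ features, which are below $T$ and $N$ for large $p$. Thus, for large $p$,
$$\mathcal L^{\rm rand}\le Kn^{-\alpha}. \tag{10}$$

### 3.3 The Lower Bound

The difficulty is a feedback loop. A better predictor has smaller residuals, which makes each later evaluation more informative. The information rate depends on the *reciprocal* of the current error, so a lower bound on the mean error is not enough. We will bound the mean reciprocal error by the accumulated Fisher information, and then bound the growth of that information by the mean reciprocal error.

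#### Setup

At most $C$ samples are touched, so by exchangeability we may assume $T\le C$. This does not change $p$. We fix the dictionary and the learner's random seed, give it all labels at time zero, and allow $C$ further steps. A step whose answer is already determined is called idle.

To obtain smooth densities, we add noise of variance $\sigma^2\in(0,1]$ to the labels. We do this by adjoining a coordinate $0$ to $\theta$ and to each $z_a$, with $\theta_0=\sigma$, which no feature can see. Derivatives act on the other $M$ coordinates. All estimates will be uniform in $\sigma$.

For a subspace $V\subseteq\mathbb R^M$, define
$$\delta(V)\equiv\theta-P_V\theta,\qquad\tau(V)\equiv|\delta(V)|^{-2}\le\sigma^{-2}.$$
Let $V_a$ be the span of the features evaluated so far on sample $a$. Write $P_a,\delta_a,\tau_a$ for the corresponding quantities.

Fix a small $\varepsilon>0$, and set
$$k_0=\varepsilon^2n,\qquad k_1=\lceil n\,\varepsilon^{-4-\alpha}\rceil.$$
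Terms written $o(\cdot)$ may now depend on $\varepsilon$, but $K$ does not. When $\dim V_a$ reaches $k_1$, we **disclose** all $M$ visible coordinates of $z_a$ and freeze $V_a$. Later steps on that sample are idle. At most $C/k_1=o(n)$ samples are disclosed.

Let $\mathcal G_t$ be the information read or disclosed through step $t$. Define $h_t$ and $H_t$ as the suprema of $\mathbb E\tau(V)$ over $\mathcal G_t$-measurable subspaces of dimension at most $k_0$ and $k_1$, respectively. For $\mathcal G_t$-measurable weights $\pi_a\ge0$ whose sum is at most a constant $\pi$,
$$\mathbb E\sum_a\pi_a\tau_a\le\pi H_t. \tag{11}$$
Indeed, the index that maximizes $\mathbb E[\tau_a|\mathcal G_t]$ is measurable. The same holds with $h_t$ for subspaces of dimension at most $k_0$.

#### The Score

Put $\omega_a\equiv\tau_a\delta_a$ and $m_a\equiv\omega_a\cdot z_a$. Before disclosure, let $Y_a\equiv P_az_a+m_a\delta_a$, which is the projection of $z_a$ onto $\mathrm{span}(\theta,V_a)$. After disclosure, let $Y_a\equiv z_a$. With all quantities taken at time $t$, define
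$$Z_t\equiv\sum_a(m_aY_a-\omega_a),\qquad D_t\equiv\sum_{a\ \rm disclosed}\omega_a.$$

Applying Bayes' rule one observation at a time shows that the posterior density of $\theta$ is proportional to the prior times
$$\prod_a\tau_a^{1/2}\exp\!\Big[-\frac{\tau_a}2(y_a-\theta\cdot P_az_a)^2\Big]. \tag{12}$$
In this product only, $V_a$ is replaced by $\mathbb R^M$ for disclosed samples.

The logarithmic gradient of an undisclosed factor is $m_aY_a-\omega_a$. That of a disclosed factor is parallel to $z_a$. So, modulo the span $U$ of the disclosed samples, the logarithmic gradient of the posterior is
$$-\Lambda^{-1}\theta+Z_t+D_t. \tag{13}$$

Next we show that, given $\theta$, the process $Z_t$ is a martingale. Call a label, a non-idle evaluation or a disclosure a **move**. Before its label, a sample has $\omega,m,Y,\tau$ all equal to zero. After its label, given $\theta$ and the past, $z_a$ remains standard Gaussian on the orthogonal complement of $\mathrm{span}(\theta,V_a)$ until it is disclosed.

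Suppose an evaluation adds a unit vector $e\perp V_a$, and use primes for the new values. Then $\delta'=\delta-(\theta\cdot e)e$ and $\tau'-\tau=\tau\tau'(\theta\cdot e)^2$. It follows that
$$\omega'-\omega=-\tau'(\theta\cdot e)\big[e-\tau(\theta\cdot e)\delta\big]=\kappa f,\qquad\kappa^2=\tau'-\tau,$$
where $f$ is the unit vector orthogonal to the old $\mathrm{span}(\theta,V_a)$ that extends it to the new one. A label has the same form, with $f=\theta/|\theta|$. In both cases $g=f\cdot z_a$ is a fresh standard normal, and
$$m'=m+\kappa g,\qquad Y'=Y+gf,\qquad \Delta Z=g\,(mf+\kappa Y)+\kappa(g^2-1)f. \tag{14}$$
A disclosure has $\Delta Z=m\,(z_a-Y)$. All of these increments have conditional mean zero.

#### From Information to Error

Let $A(\nu)$ be diagonal, with entries $\min\{1,(\nu/I)^\beta\}$ for $I\ge1$ and zero in coordinate $0$. Put $\Phi(\nu)\equiv\beta\nu^{2+\alpha}/(2+\alpha)$. Since $n=o(M)$, comparison with integrals gives, uniformly for $\varepsilon n\le\nu\le3k_1$,
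$$\mathrm{tr}\,A=(1+o(1))\frac\beta\alpha\nu,\qquad\mathrm{tr}(A^2\Lambda^{-1})+\Phi(\nu)=(1+o(1))\frac\beta\alpha\nu^{2+\alpha}. \tag{15}$$

**Lemma 1.** *If $V$ is $\mathcal G_t$-measurable with $\dim V\le k$, and $A=A(\nu)$, then*
$$\Big(\mathrm{tr}A-k-\frac C{k_1}-2\Big)\sqrt{\mathbb E\tau(V)}\le\sqrt{\mathrm{tr}(A^2\Lambda^{-1})+\mathbb E|AZ_t|^2}+\frac C{k_1}\sqrt{H_t}.$$

*Proof.* Condition on $\mathcal G_t$. Let $\Pi$ project onto $(AU)^\perp$, and consider the vector field $X(\theta)=\tau A\Pi\delta$, with $\tau=\tau(V)$ and $\delta=\delta(V)$. It is orthogonal to $U$. Its divergence is
$$\nabla\!\cdot X=\tau\,\mathrm{tr}\big[A\Pi(I-P_V)\big]-2\tau^2\delta^\top\!A\Pi\delta\ \ge\ \tau\,(\mathrm{tr}A-\dim U-k-2).$$
The field and its derivatives are bounded, and the posterior has Gaussian tails. We may therefore integrate by parts. By (13),
$$\mathbb E\,\nabla\!\cdot X=-\mathbb E\big[\tau\Pi\delta\cdot A(-\Lambda^{-1}\theta+Z_t+D_t)\big].$$
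Apply Cauchy–Schwarz, using $|\tau\Pi\delta|^2\le\tau$. The terms $\Lambda^{-1}\theta$ and $Z_t$ are uncorrelated because $\mathbb E[Z_t|\theta]=0$. Finally, $|\omega_a|^2=\tau_a$ and (11) give $\mathbb E|D_t|^2\le(C/k_1)^2H_t$. ∎

We measure the accumulated information with the weight $B\equiv A(2n)^2$, which has $\mathrm{tr}B\le4n$. Define
$$Q_t\equiv\mathbb E\,Z_t^\top BZ_t,\qquad\Xi_t\equiv n^{2+\alpha}+Q_t.$$
First apply Lemma 1 with $(k,\nu)=(k_1,3k_1)$. Here $A^2\le K_\varepsilon B$, and the last term can be absorbed on the left. This gives $H_t\le K_\varepsilon\Xi_t/n^2$. Next apply it with $(k,\nu)=(k_0,n)$. Since $C=o(n^2)$, the two applications yield
$$CH_t=o(\Xi_t),\qquad h_t\le K\,\Xi_t/n^2. \tag{16}$$
For $\varepsilon n\le\nu\le2n$ we have $A(\nu)^2\le B$ and $k_0\le\varepsilon\nu$. So Lemma 1 and (15) also give the sharp implication
$$Q_t\le\Phi(\nu)\quad\Longrightarrow\quad h_t\le(1+K\varepsilon)\frac\alpha\beta\nu^\alpha. \tag{17}$$

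#### From Error to Information

Index the moves through step $t$ by $i$. Let $m_i,Y_i$ be the values for the relevant sample just before move $i$.

Give a label or an evaluation the weight $w_i=f^\top Bf\le1$. For a disclosure, set $\kappa_i=0$ and let $w_i$ be the trace of $B$ over the newly disclosed directions. The directions belonging to one sample are orthogonal, so *its weights sum to at most $4n$*. The sum of all weights is at most $6C$.

By (14), orthogonality of martingale increments and Minkowski's inequality,
$$\sqrt{Q_t}\le\Big(\mathbb E\sum_iw_im_i^2\Big)^{1/2}+\Big(\mathbb E\sum_i\kappa_i^2(|Y_i|^2+2)\Big)^{1/2}. \tag{18}$$

**The second term.** For each sample, $|Y|$ increases, the $\kappa_i^2$ sum to $\tau_a$, and $\mathbb Em_a^2=\mathbb E\tau_a$. So the second expectation is at most $\mathbb E\sum_a\tau_a(|P_az_a|^2+3)$.

The sum $\Gamma=\sum_a|P_az_a|^2$ is $\mathcal G_t$-measurable. By (14), it is stochastically at most $\chi^2_{2C}$. The event $\Gamma\le5C$ contributes at most $8CH_t$, by (11). Its complement has probability $e^{-\Omega(C)}$, and contributes $o(1)$ by Cauchy–Schwarz and Lemma A.3. Hence the second expectation in (18) is $o(\Xi_t)$.

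**The first term.** This term contains the whole benefit of selection. Number the label and evaluations of each sample $1,2,\dots$. A **stage** is an interval $(x,x']$ of these numbers. At most $\min\{T,2C/x\}$ samples enter it.

For a given stage, let $m^\circ$ and $\tau^\circ$ be the sums of $\kappa g$ and $\kappa^2$ over a sample's moves in that stage. Lemma A.1 and the bound $4n$ on each sample's weight give, for any $u>1$,
$$\mathbb E\sum_iw_i(m_i^\circ)^2\le u\,\mathbb E\sum_iw_i\tau_i^\circ+Kn\,u^2e^{-u/2}\,\mathbb E\sum_a\tau_a^\circ. \tag{19}$$

If $T=p\sqrt C$, set $x_0=0$. Otherwise $N=\sqrt Ce^p$, and we set $x_0=\sqrt C/p$. We split $m$ into three parts.

*(i) The late stage $(k_0,\infty)$.* Few samples get this far. By Doob's inequality and (11), the left side of (19) is at most $16n\,(2C/k_0)H_t=o(\Xi_t)$.

*(ii) The middle stage $(x_0,k_0]$.* At most $2p\sqrt C$ samples enter. Take $u=(1+\varepsilon)s$, so that $e^{-u/2}=p^{-1-\varepsilon}$. The last term of (19) is then at most $Kn\sqrt C\,s^2p^{-\varepsilon}h_t=o(\Xi_t)$.

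For the other term, note that $\tau_i^\circ\le\tau(V)$ for an already known subspace $V$ of dimension at most $k_0$. Labels contribute nothing, and the evaluation at step $j+1$ contributes at most $uh_j$. By (11) and (16), the disclosures together contribute at most $4un(C/k_1)h_t\le K\varepsilon^{4+\alpha}\,\Xi_t$.

*(iii) The early stages $(x_{j+1},x_j]$, where $x_j=2^{-j}x_0\ge1$.* Here we use the size of the dictionary. The number of subspaces spanned by at most $x_j$ features is at most
$$(eN/x_j)^{x_j}\le e^{q_j},\qquad q_j\equiv\big\lceil2(1+j)2^{-j}\sqrt C\,\big\rceil.$$
Let $\tau_j^*$ be the largest value of $\tau$ among them. Bounding $(\tau_j^*)^{q_j}$ by a sum and using Lemma A.2 gives $\mathbb E\tau_j^*\le Kq_j^\alpha$.

At most $4C/x_j$ samples enter this stage, and each has $\tau^\circ\le\tau_j^*$. Take $u=4\log(n/x_j)\le K(s+j)$, for which $u^2e^{-u/2}\le Kx_j/n$. Then (19) is at most $KC(s+j)q_j^\alpha$. By Minkowski's inequality, all the early stages together contribute at most $KsC^{1+\alpha/2}=o(n^{2+\alpha})$.

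We now combine the three parts in (18) by Minkowski's inequality, and square using $(x+y)^2\le(1+\varepsilon)x^2+2y^2/\varepsilon$. For large $p$ and every $0\le t\le C$,
$$Q_t\le(1+\varepsilon)^2s\sum_{0\le j<t}h_j+K\varepsilon^{3+\alpha}\big(n^{2+\alpha}+Q_t\big). \tag{20}$$

#### Closing the Loop

Let $K_0$ be a large constant depending only on $\alpha$, and define
$$\nu_t^2\equiv\varepsilon^2n^2+(1+K_0\varepsilon)\,n^2t/C.$$
For small $\varepsilon$ we have $\varepsilon n\le\nu_t\le2n$. By (3),
$$\frac d{dt}\Phi(\nu_t)=(1+K_0\varepsilon)\,s\,\frac\alpha\beta\nu_t^\alpha.$$

We claim that $Q_t\le\Phi(\nu_t)$ for all $t\le C$. Suppose this holds at all earlier times. Insert (17) into (20), and bound the sum by an integral:
$$(1-K\varepsilon^{3+\alpha})\,Q_t\le\frac{1+K\varepsilon}{1+K_0\varepsilon}\big[\Phi(\nu_t)-\Phi(\nu_0)\big]+K\varepsilon\,\Phi(\nu_0).$$
Here $K$ does not depend on $K_0$. The claim follows by taking $K_0$ large and then $\varepsilon$ small.

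Now apply (17) at $t=C$ to the line spanned by $\hat\theta$. Dropping coordinate $0$ from the notation, we get
$$\mathbb E\,\frac1{|\hat\theta-\theta|^2+\sigma^2}\le(1+K\varepsilon)\frac\alpha\beta n^\alpha. \tag{21}$$

It remains to remove the noise. The joint density of $\theta$ and the learner's observations is described in Lemma A.3. It converges almost everywhere as $\sigma\to0$, because $\dim V_a\le C<M$. By Scheffé's lemma, the laws converge in total variation.

In the denominator of (21), replace $\sigma$ by a fixed $\sigma_0\ge\sigma$. Let $\sigma\to0$ and then $\sigma_0\to0$. This proves (21) for noiseless labels. Jensen's inequality and $\varepsilon\to0$ give
$$\mathcal L^\star\ge(1-o(1))\,\frac\beta\alpha\,n^{-\alpha}. \tag{22}$$

### 3.4 The Result

The bounds (6) and (22) match, which proves our main theorem.

**Theorem 1.** *Fix $\alpha>0$, and consider the noiseless Gaussian model of §2.1. As $p\to\infty$, uniformly over $N\le\infty$, $T$, $C$ and finite $M\ge10C$,*
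$$\mathcal L^\star(N,T,C)=(1+o(1))\,\frac{1+\alpha}\alpha\left[\frac{(1+\alpha)^2}{4\alpha\,C\log p}\right]^{\alpha/2}.$$

Up to constants, we can cover every regime, and the original features as well.

**Theorem 2.** *In the same model, for all positive integers $N,T,C$ and finite $M\ge10C$,*
$$\mathcal L^\star\asymp\mathcal L^{\rm rand}\asymp N^{-\alpha}+T^{-\alpha}+\big(C\log\max\{p,2\}\big)^{-\alpha/2},$$
*with constants depending only on $\alpha$.*

*Proof.* Let $k=\min\{N,T,C\}$. The output lies in a subspace of dimension at most $N$ that is independent of $\theta$. Moreover, even complete knowledge of the touched samples changes the covariance $\Lambda$ of $\theta$ by a matrix of rank at most $\min\{T,C\}$. Therefore
$$\mathcal L^\star\ge\sum_{k<I\le M}\lambda_I\gtrsim k^{-\alpha}.$$
This accounts for the first two terms, and for the third when $C$ is bounded.

Choose $p_0$ so large that, for $p\ge p_0$, the bound (10) holds and (22) holds within a factor of two. These two bounds settle the range $p\ge p_0$.

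If $p<p_0$ and $C\ge p_0^2$, increase $N$ and $T$ until $p_0\le p\le p_0+1$. This can only lower $\mathcal L^\star$, so $\mathcal L^\star\gtrsim C^{-\alpha/2}$.

For the upper bound when $p<p_0$, run least squares with $k'$ random features and $2k'+2$ samples. Take $k'$ to be a small constant multiple of $\min\{N,T,\sqrt C\}$, and output zero if this minimum is bounded. By the inverse Wishart identity, the loss is $1+k'/(k'+1)$ times the approximation error in (8). ∎

### 3.5 Comparing to Other Methods

Several ingredients have precedents. Choosing the largest residual in a batch is the sampling Kaczmarz–Motzkin rule [15], and a logarithmic speedup from greedy selection on Gaussian systems appears in [16]. Tabulating blocks of digits is the Four Russians device [17]. Choosing one well-aligned Gaussian vector from each group follows sparse regression codes [18]. The calculation leading to (8) is that of randomized low-rank approximation [19].

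The lower bound follows a familiar outline: control the Fisher information of an interactive protocol [20], then use water-filling weights as in Pinsker's theorem [21]. The usual link between these steps is the van Trees inequality [22], which bounds $\mathbb E|\hat\theta-\theta|^2$ from below. That cannot close our loop, since it allows rare runs with tiny errors and huge information rates. Lemma 1 instead adapts the vector-field proof of Hardy's inequality, and so controls the reciprocal error with the same leading constant.

## 4 Discussion of Results

### 4.1 When Equiparameterization Can Be Beaten

A full rectangle has $\min\{N,T\}\le\sqrt C$, so its loss is at least of order $C^{-\alpha/2}$. By Theorem 2, this order is optimal among all learners whenever either $N$ or $T$ is $O(\sqrt C)$. It is beaten by an unbounded factor exactly when both $N/\sqrt C$ and $T/\sqrt C$ diverge.

For example, let $N$ and $T$ be fixed powers of $C$ with exponents above $1/2$. Then the original random feature model has optimal loss
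$$\mathcal L^{\rm rand}\asymp(C\log\log C)^{-\alpha/2}.$$
With unlimited features and samples, the optimum has order $(C\log C)^{-\alpha/2}$. The case $N=\infty$ includes every method of learning linear features. It does asymptotically no better than a sufficiently large fixed dictionary.

### 4.2 The Breakdown of Duality

The regression loss in [3,4] is symmetric under $N\leftrightarrow T$, but the scale (1) is not. The two resources limit selection in different ways. A data surplus of a factor $p$ supplies about $p$ candidates per update. To afford inspecting them, the learner must compress its predictor by a factor of about $p$, and this takes a feature surplus of about $e^p$. The early-stage estimate in §3.3 shows that no dictionary avoids this price at leading order in $\log p$.

### 4.3 The Limits of Our Cost Model

We count evaluations only. The lower bound therefore also applies when other arithmetic is charged, but we do not claim that our learners save arithmetic operations. They also use $\Lambda$ and the feature weights, which ridge regression does not need. With label noise the lower bound remains valid, but it is generally not tight. Finally, the gains grow slowly, and we make no claim about their size at practical budgets.

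## 5 Conclusion and Future Directions

We have determined how far adaptive evaluation can improve on equiparameterization in the noiseless MRS model. The gain has order $(\log p)^{\alpha/2}$, and for the best dictionary its leading constant is explicit.

Two constants remain undetermined. One is the constant for random features as $p\to\infty$. The other is the crossover function at bounded $p$, where the terms we discarded in (18) can contribute at leading order. It would also be interesting to find the analogue of (2) for nonlinear features of bounded precision. Some such restriction is needed, since one unrestricted real-valued feature can encode an entire sample.

## Appendix A: Three Estimates

The first estimate is a good-$\lambda$ argument in the style of Burkholder [23].

**Lemma A.1.** *Let $m_i=\sum_{j\le i}\kappa_jg_j$ and $\tau_i=\sum_{j\le i}\kappa_j^2$ for $i\le\ell$. Suppose each $\kappa_j$ is bounded and predictable, and each $g_j$ is a standard normal independent of the past. Then for $u>1$,*
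$$\mathbb E\max_i\,(m_i^2-u\tau_i)_+\le8e\,u^2e^{-u/2}\,\mathbb E\tau_\ell.$$

*Proof.* Interpolate with independent Brownian bridges, so that $m$ is a continuous martingale with quadratic variation $\tau$. Let $m^*=\sup|m|$. Let $E_x$ be the event that $u\tau<x^2<m^2$ at some time. The maximum in the statement is at most $\int_0^\infty\mathbf 1_{E_x}\,2x\,dx$.

On $E_x$, the process first reaches $|m|=x/u$. It then moves a further $(1-1/u)x$ while gaining quadratic variation less than $x^2/u$. The exponential martingale inequality gives
$$\mathbb P(E_x)\le2e^{-(1-1/u)^2u/2}\,\mathbb P(m^*\ge x/u)\le2e^{1-u/2}\,\mathbb P(m^*\ge x/u).$$
Integrate, and use Doob's inequality $\mathbb E(m^*)^2\le4\mathbb E\tau_\ell$. ∎

**Lemma A.2.** *Let $q$ be a positive integer with $5q\le M$. For a fixed subspace $V$ of dimension at most $q$, we have $\mathbb E\,\tau(V)^q\le(Kq^\alpha)^q$.*

*Proof.* The span of coordinates $1,\dots,5q$ contains a subspace of dimension $4q$ orthogonal to $V$. On it, $\theta$ has covariance at least $(5q)^{-\beta}I$. So $|\delta(V)|^2$ is stochastically at least $(5q)^{-\beta}\chi^2_{4q}$. Finally,
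$$\mathbb E(\chi^2_{4q})^{-q}=\prod_{i=1}^q(4q-2i)^{-1}\le(2q)^{-q}.\qquad∎$$

**Lemma A.3.** *In §3.3, $\tau_{\max}\equiv\max_a\tau_a$ satisfies $\mathbb E\tau_{\max}^2\le C^K$ for large $C$, uniformly in $\sigma$ and $t$.*

*Proof.* It suffices to treat the learner's own final subspaces, without disclosure or freezing, since these only make $\tau_a$ larger.

Record each evaluation as $\zeta_t=e\cdot z_a$, where $e$ is the new unit direction. Record an independent standard normal for an idle step. Given $\theta$, the density of $(y,\zeta)$ is the standard normal density of $\zeta$ times $(2\pi)^{-T/2}$ times the product (12). That product is at most $\tau_{\max}^{T/2}$.

For fixed $(y,\zeta)$, the subspaces $V_a$ are fixed. Integrate over $\theta$ first, using Lemma A.2 with $q=2C$ and Markov's inequality. For $x\ge1$, this gives
$$\mathbb P\Big(x<\tau_{\max}\le2x,\ \max_a|y_a|\le x\Big)\le(2x)^{3C/2}\,C\,\big(KC^\alpha/x\big)^{2C}.$$
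The right side is at most $x^{-C/4}$ once $x$ exceeds a fixed power of $C$. Also $\mathbb P(\max_a|y_a|>x)\le KCx^{-4}$. Multiplying both bounds by $4x^2$ and summing over dyadic $x$ proves the lemma. ∎
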